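# On the Minimax Order of Regret in Bandwidth Selection over All Square Integrable Densities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The regret of a bandwidth selector is the expected relative amount by which the mean integrated squared error at the selected bandwidth exceeds its minimum. We find the order of the smallest regret that can be guaranteed for all square integrable densities on $\mathbb R^d$ at once, with no smoothness, boundedness or tail condition. The kernel is spherically symmetric, has order $r$, and satisfies regularity conditions met by the normal kernel. The minimax regret has exact order $n^{-d/(2d+4r)}$ if $d<2r$, $(\log n/n)^{1/4}$ if $d=2r$, and $n^{-1/4}$ if $d>2r$. The order is the same for scalar, diagonal and unconstrained bandwidth matrices, and ordinary unbiased cross-validation attains it with no restriction on the search range. For the univariate normal kernel the order is $n^{-1/10}$, and three-component normal mixtures already force it. A cross-validatory check gives any scalar plug-in selector the same guarantee while preserving its root-$n$ limit law at smooth densities.

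## 1. Introduction

Song, Seog and Cho (1991) and Hall, Sheather, Jones and Marron (1991) constructed plug-in selectors whose relative error is of order $n^{-1/2}$ at a fixed, sufficiently smooth density. Fan and Marron (1992) identified the best asymptotic variance. To judge their selectors at a given sample size, Song, Seog and Cho used the number

$$P=E\{MISE(\hat h)/MISE(h_{MISE})\}-1,$$

which we call the *regret*, and estimated it by simulation for four densities. In practice the density is unknown, and Loader (1999) has shown how strongly such comparisons depend on the examples chosen. We therefore ask how small $P$ can be made, at sample size $n$, for every density at once.

Earlier results do not show that the largest regret tends to zero. Following Hall (1983), Stone (1984) proved that cross-validation is asymptotically optimal at each fixed bounded density with bounded one-dimensional marginals. See also Nolan and Pollard (1987) and Wegkamp (1999). In these theorems the density is fixed before $n$ grows. The finite-sample $L^2$ oracle inequalities of Goldenshluger and Lepski (2011), Lerasle, Magalhães and Reynaud-Bouret (2016), and Lacour, Massart and Rivoirard (2017) involve a bound on the density, a restricted family of bandwidths and an additive remainder. For $L^1$ loss, Devroye and Lugosi (1997) treat all densities, with a leading factor of about three and an additive remainder.

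In this paper we determine the order of the minimax regret over all square integrable densities, which is the whole class on which $MISE$ is finite. Unbiased cross-validation attains this order, even when it is minimized over all bandwidth matrices. Thus Stone's theorem holds without boundedness, and uniformly in the density, for the kernels considered here. The rate changes form when the dimension is twice the order of the kernel. We obtain exact orders but not sharp constants.

Section 2 gives the notation and describes cross-validation. The main results and their proofs are in Section 3. Section 4 examines normal mixtures, the usual test densities of simulation studies.

## 2. Regret and Cross-Validation

### 2-1. Formulation and Notation

Write $R(g)=\int g^2$, and let $\mathcal D$ be the class of all probability densities $f$ on $\mathbb R^d$ with $R(f)<\infty$. We observe a random sample $X_1,\dots,X_n$, $n\ge3$, from $f\in\mathcal D$. The characteristic function of $f$ is $\varphi$.

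Let $\mathcal G$ be the group of nonsingular $d\times d$ matrices, with operator norm $\|\cdot\|$. For $A\in\mathcal G$ put

$$v_A=|\det A|,\qquad K_A(x)=v_A^{-1}K(A^{-1}x),\qquad \hat f_A(x)=n^{-1}\sum_{i=1}^nK_A(x-X_i).$$

Let $ISE(A)=R(\hat f_A-f)$, $\beta_A=f-K_A*f$ and $B_A=R(\beta_A)$. The mean integrated squared error is

$$M_A=E\,ISE(A)=B_A+\frac{R(K)}{nv_A}-\frac{R(K_A*f)}{n}. \tag{2.1}$$

**Definition 2.1.** (1) A *bandwidth class* is a nonempty, relatively closed set $\mathcal A\subset\mathcal G$ that is invariant under multiplication by positive numbers. Examples are $\{hI:h>0\}$, the positive diagonal matrices, and the positive definite matrices.

(2) The *regret* of a selector $\hat A$ with values in $\mathcal A$ is

$$P_n(\hat A,f)=E\,M_{\hat A}\Big/\inf_{A\in\mathcal A}M_A-1.$$

The following condition on the kernel is assumed throughout.

**A1.** $K$ is spherically symmetric and Lipschitz, $|K(x)|+|\nabla K(x)|\le Ce^{-|x|}$ almost everywhere, and $R(K)<2K(0)$. Its Fourier transform $k(|t|)$ satisfies $k(u)\neq1$ for $u>0$ and $k(u)=o(u^{-d})$ as $u\to\infty$. It has order $r$, that is, $1-k(u)\sim cu^r$ as $u\to0$ for some $c\ne0$.

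This covers the normal kernel and its higher order versions $k(u)=e^{-u^2/2}\sum_{j<r/2}(u^2/2)^j/j!$ in every dimension. It also covers the univariate Epanechnikov and biweight kernels.

Unless stated otherwise, constants, including those implied by $\lesssim$ and $\asymp$, depend only on $K$, $d$ and the order $p$ of any moment involved. In particular they do not depend on $f$, $n$ or $\mathcal A$. We write $\|Y\|_p=(E|Y|^p)^{1/p}$.

With $m(u)=\min(u,1)^r$, condition A1 gives

$$|1-k(u)|\asymp m(u),\qquad u|k'(u)|+\int_0^u|k'|\lesssim m(u). \tag{2.2}$$

For small $u$ the second bound follows from the smoothness of $k$. For large $u$, note that $|t|k'(|t|)$ is the Fourier transform of $-\operatorname{div}(xK)\in L^1\cap L^2$. So it is bounded, and $\int_1^\infty|k'|<\infty$ by the Cauchy–Schwarz inequality. By (2.2),

$$B_A\asymp\int m(|A^Tt|)^2|\varphi(t)|^2\,dt. \tag{2.3}$$

Our rate is

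$$\rho_n=\begin{cases}n^{-d/(2d+4r)},&d<2r,\\ (\log n/n)^{1/4},&d=2r,\\ n^{-1/4},&d>2r.\end{cases}$$

In all cases $n^{-1/4}\le\rho_n\le1$.

### 2-2. Unbiased Cross-Validation

The criterion of Rudemo (1982) and Bowman (1984) is

$$UCV(A)=R(\hat f_A)-\frac{2}{n(n-1)}\sum_{i\ne j}K_A(X_i-X_j).$$

Let $\hat A_{UCV}$ be a measurable global minimizer over $\mathcal A$. We shall also use the set of approximate minimizers

$$\mathcal H_n=\Big\{A\in\mathcal A:\ UCV(A)\le\inf_{\mathcal A}UCV+\frac{\rho_n}{nv_A}\Big\}.$$

This set involves no unknown quantity.

## 3. Uniformly Optimal Bandwidth Selectors

### 3-1. Main Results

The first theorem compares the three criteria over all bandwidth matrices simultaneously.

**Theorem 3.1.** Assume A1. For every $f\in\mathcal D$ and $n\ge3$ there is a random variable $\xi$, not depending on $A$, such that

$$W=\sup_{A\in\mathcal G}\frac{|UCV(A)-\xi-M_A|+|ISE(A)-M_A|}{M_A}$$

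satisfies $\|W\|_p\le C_p\,\rho_n$ for every $p\ge1$. The constant $C_p$ depends only on $K$, $d$ and $p$.

The next theorem is the main result.

**Theorem 3.2.** Assume A1. There are positive constants $c$, $C$ and $n_0$, depending only on $K$ and $d$, such that the following hold for all $n\ge n_0$ and every bandwidth class $\mathcal A$.

(1) For every $f\in\mathcal D$, $\hat A_{UCV}$ exists almost surely. Every selector $\hat A$ with values in $\mathcal H_n$, and in particular $\hat A_{UCV}$, satisfies

$$P_n(\hat A,f)\le C\rho_n,\qquad E\,ISE(\hat A)\le(1+C\rho_n)\inf_{A\in\mathcal A}M_A .$$

(2) Every selector $\hat A$ with values in $\mathcal A$ satisfies

$$\sup_{f\in\mathcal D}P_n(\hat A,f)\ge c\rho_n .$$

**Corollary 3.1.** Under A1, for every $f\in\mathcal D$ and every bandwidth class,

$$ISE(\hat A_{UCV})\Big/\inf_{A\in\mathcal A}ISE(A)\to1\quad\text{almost surely.}$$

**Remark 3.1.** For $d=1$ and $r=2$ we have $\rho_n=n^{-1/10}$. The familiar rate $n^{-1/10}$ of Hall and Marron (1987, 1991) concerns a different quantity, the relative error of the bandwidth. At a quadratic minimum of $MISE$, that error costs a regret of only $n^{-1/5}$. Our larger lower bound comes from densities whose $MISE$ has two separate minima of nearly equal depth. Multiple local minima of the exact $MISE$ were observed by Marron and Wand (1992).

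**Remark 3.2.** For a fixed density and a restricted range of bandwidths, the equivalence of $ISE$ and $MISE$ is treated by Marron and Härdle (1986). Theorem 3.1 removes both restrictions. All these statements are relative to the best kernel estimator, which may itself be poor when $f$ is very rough.

The uniform guarantee is compatible with root-$n$ convergence. Let $\mathcal A=\{hI:h>0\}$, and let $\tilde h$ be any selector. Define its *checked version* by

$$\hat h_C=\begin{cases}\tilde h,&\text{if }\tilde hI\in\mathcal H_n,\\ \hat h_{UCV},&\text{otherwise.}\end{cases}$$

**Theorem 3.3.** Assume A1. For $n\geq n_0$ we have $\sup_{f\in\mathcal D}P_n(\hat h_C,f)\le C\rho_n$. If $f\in\mathcal D$ is fixed, $\int|t|^{2r}|\varphi|^2<\infty$ and $\tilde h/h_{MISE}-1=o_P(\rho_n)$, then $\Pr(\hat h_C=\tilde h)\to1$.

In particular, at any such $f$ where $n^{1/2}(\tilde h/h_{MISE}-1)$ has a limit law, $\hat h_C$ has the same limit law. This applies to the two selectors of Song, Seog and Cho (1991). Section 4-1 shows that they need the check.

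### 3-2. Proofs

Put $\kappa(x)=e^{-|x|/4}$ and

$$q_A=\sup_xE\,\kappa\{A^{-1}(x-X_1)\},\qquad y_A=1+nv_AB_A,\qquad \nu_A=\frac{q_A}{\rho_n^2\,y_A}.$$

Thus $q_A\le1$ measures the largest probability in one kernel window. The relative noise at $A$ will be governed by $\rho_n\nu_A^{1/2}$. Lemma 3.1 shows that $\nu_A$ is bounded, because a heavy window forces a large bias. Lemma 3.2 shows that $\nu_A$ is small at all but a few essentially different matrices.

Under the change of coordinates $X_i\mapsto TX_i$, $A\mapsto TA$, the quantities $B_A$, $M_A$, $ISE$, $UCV$, $R(f)$ and $1/v_A$ are all divided by $|\det T|$. The quantities $q_A$, $y_A$ and $\nu_A$ are unchanged.

The first lemma uses the Fourier splitting of Nash (1958). Its logarithmic case is as in Brezis and Gallouet (1980).

**Lemma 3.1.** For all $A\in\mathcal G$,

$$M_A\asymp\frac{y_A}{nv_A},\qquad M_A\gtrsim \frac{R(f)}n,\qquad q_A\lesssim\rho_n^2\,y_A^{1/2}.$$

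In particular $\nu_A\lesssim y_A^{-1/2}\le1$.

**Proof of Lemma 3.1.** We may take $A=I$. Since $R(K*f)\le R(K)$, formula (2.1) gives $B_I\le M_I\le B_I+R(K)/n$. Split the Fourier integral for $R(K*f)$ at a small fixed radius. Using $|\varphi|\le1$ inside and (2.3) outside, we get $R(K*f)\le R(K)/2+CB_I$. Hence $R(K)/(2n)\le M_I+CB_I\lesssim M_I$, which proves the first claim. The second follows from $R(f)\le2B_I+2R(K)$.

Let $\phi$ be the standard normal density. Since $\kappa\lesssim\kappa*\phi$, we have $q_I\lesssim\sup(\phi*f)$. So for $0<u\le1$,

$$q_I\lesssim\int e^{-|t|^2/2}|\varphi|\lesssim u^d+B_I^{1/2}\Big\{\int_{|t|>u}\frac{e^{-|t|^2}}{m(|t|)^2}\,dt\Big\}^{1/2}.$$

The last integral is $O(u^{d-2r})$, $O(1+\log(1/u))$ or $O(1)$ according as $d<2r$, $d=2r$ or $d>2r$. Take $u=n^{-1/(2r+d)}$ and use $B_I\le y_I/n$. ∎

We now fix convenient coordinates. Choose $A_0$ with $M_{A_0}\le2\inf_{\mathcal G}M$, and let $A_*=y_{A_0}^{-1/d}A_0$. Then $1/(nv_{A_*})\asymp\inf_{\mathcal G}M$, and $B_{A_*}\lesssim B_{A_0}$ by (2.3). Change coordinates so that $A_*=I$. Until the end of the proof of Theorem 3.2(1) we may therefore assume

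$$\inf_{\mathcal G}M\asymp n^{-1},\qquad B_I\lesssim n^{-1},\qquad q_I\lesssim\rho_n^2,\qquad \sup_{\mathcal G}B\lesssim R(f)\lesssim1. \tag{3.1}$$

Next we discretize $\mathcal G$. Let $U=\{F:\|F-I\|\le1/2\}$, and take an open neighborhood $U_0$ of $I$ with $U_0U_0^{-1}\subset U$. Let $\mathcal N\subset\mathcal G$ be maximal subject to the sets $AU_0$, $A\in\mathcal N$, being disjoint. Then the cells $AU$, $A\in\mathcal N$, cover $\mathcal G$. By (2.3) and Lemma 3.1, $M_{AF}\asymp M_A$ for $F\in U$. Comparing volumes under the Haar measure $|\det F|^{-d}dF$ gives, for all $A\in\mathcal G$ and $x\ge1$,

$$\#\{A'\in\mathcal N:\ \|A^{-1}A'\|\le x,\ \|A'^{-1}A\|\le x\}\lesssim x^{2d^2}. \tag{3.2}$$

The last step of the next proof is the Halász–Montgomery argument for counting large values; see Montgomery (1971).

**Lemma 3.2.** There is an integer $\alpha$, depending only on $d$, such that $\sum_{A\in\mathcal N}\nu_A^\alpha\lesssim1$.

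**Proof of Lemma 3.2.** Let $0<\epsilon\le1/2$ and $\mathcal S=\{A\in\mathcal N:\nu_A\ge\epsilon\}$. Call a quantity *moderate* if it is $\lesssim\epsilon^{-a}$ for some $a$ depending only on $d$. Since $\nu$ is bounded, it suffices to show that $\#\mathcal S$ is moderate.

Write $\kappa_{A,x}(z)=\kappa\{A^{-1}(x-z)\}$, so that $R(\kappa_{A,x})\asymp v_A$. For any $Q\in\mathcal G$, the splitting $f=K_Q*f+\beta_Q$ gives

$$q_A\le Cv_A\,\frac{q_Q}{v_Q}+\sup_x\int\kappa_{A,x}\,\beta_Q. \tag{3.3}$$

Let $A\in\mathcal S$. Lemma 3.1 and (3.1) give $v_A\lesssim y_A\lesssim\epsilon^{-2}$. Taking $Q=I$ in (3.3) gives

$$\epsilon\rho_n^2\le q_A\lesssim v_A\rho_n^2+(v_A/n)^{1/2}\le\rho_n^2(v_A+v_A^{1/2}).$$

Therefore

$$\epsilon^2\lesssim v_A\lesssim\epsilon^{-2},\qquad nB_A\le y_A/v_A\lesssim\epsilon^{-4}\qquad(A\in\mathcal S). \tag{3.4}$$

Let $C_0$ be a large constant. If $\|A\|\le C_0\epsilon^{-10}$ throughout $\mathcal S$, then $\|A^{-1}\|\le\|A\|^{d-1}/v_A$ is also moderate, and (3.2) finishes the proof.

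Otherwise fix $A_1\in\mathcal S$ with $\|A_1\|>C_0\epsilon^{-10}$, and put $Q=(I+A_1A_1^T)^{1/2}$. Then $v_Q\ge C_0\epsilon^{-10}$. Since $|Qt|^2=|t|^2+|A_1^Tt|^2$, (2.3) gives $nB_Q\lesssim nB_I+nB_{A_1}\lesssim\epsilon^{-4}$. By Lemma 3.1, for every $A\in\mathcal S$,

$$v_Aq_Q/v_Q\lesssim\epsilon^{-4}\rho_n^2v_Q^{-1/2}\le C_0^{-1/2}\epsilon\rho_n^2 .$$

If $C_0$ is large enough, (3.3) yields points $x_A$ with $\int\kappa_{A,x_A}\beta_Q\ge\epsilon\rho_n^2/2$. Let $e_A$ be $\kappa_{A,x_A}$ normalized in $L^2$. By (3.4) and $\rho_n^2\ge n^{-1/2}$,

$$\int e_A\beta_Q\ge\delta R(\beta_Q)^{1/2}>0,\qquad\text{where }\delta=c\epsilon^4 .$$

For any $F\in\mathcal G$ and any $z_0$, integrating first along the leading right singular vector of $F$ shows that $\int\kappa(z)\kappa(Fz+z_0)\,dz\lesssim1/\|F\|$. Hence, for $A,A'\in\mathcal S$,

$$\int e_Ae_{A'}\lesssim\frac{\epsilon^{-2}}{\max(\|A^{-1}A'\|,\|A'^{-1}A\|)} .$$

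By (3.2) there is a moderate $N_1$ such that, for each $A$, this integral exceeds $\delta^2/2$ for at most $N_1$ matrices $A'$. Summing over any $N$ members of $\mathcal S$ and using the Cauchy–Schwarz inequality,

$$N^2\delta^2\le R\Big(\sum e_A\Big)\le NN_1+N^2\delta^2/2 .$$

So $N\le2N_1/\delta^2$, which is moderate. ∎

For a bounded function $g$ and a bounded symmetric function $L$, define

$$Z(g)=\frac1n\sum_i\{g(X_i)-Eg(X_1)\},$$

$$D(L)=\frac1{n(n-1)}\sum_{i\ne j}L(X_i-X_j)-EL(X_1-X_2)-2Z(L*f).$$

Thus $D(L)$ is the degenerate part of a $U$-statistic. Let also $S_A=\sum_{i<j}\kappa\{A^{-1}(X_i-X_j)\}$.

**Lemma 3.3.** Let $L$ be symmetric with $|L(x)|\le v_A^{-1}\kappa(A^{-1}x)$, and let $g\in L^2$ and $p\ge2$. Then

$$\|Z(L*g)\|_p\lesssim\Big\{\frac{(q_A+n^{-1})R(g)}{nv_A}\Big\}^{1/2},\qquad \|D(L)\|_p\lesssim\frac{(q_A+n^{-1})^{1/2}}{nv_A}. \tag{3.5}$$

For every integer $l\ge1$,

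$$\Pr(S_A>l^2)\le(n^4q_A)^l. \tag{3.6}$$

**Proof of Lemma 3.3.** By the Cauchy–Schwarz inequality, $(L*g)^2\lesssim|L|*g^2$. So $E(L*g)^2(X_1)\lesssim q_AR(g)/v_A$ and $\sup(L*g)^2\lesssim R(g)/v_A$. Bernstein's inequality gives the first bound.

Let $\bar L$ be the doubly centered version of $v_AL(x-z)$. It is bounded by 4, and $\sup_zE\bar L(X_1,z)^2\lesssim q_A$. The sums $\sum_{i<j}\bar L(X_i,X_j)$, $j=2,\dots,n$, are martingale differences. By Bernstein's inequality conditional on $X_j$, each has $p$-norm $\lesssim(nq_A+1)^{1/2}$. By the inequalities of Burkholder and Minkowski, their total has $p$-norm $\lesssim n^{1/2}(nq_A+1)^{1/2}$. This is the second bound.

For (3.6), join $i$ and $j$ when their term in $S_A$ exceeds $n^{-2}$. A graph containing no forest with $l$ edges has at most $\binom l2$ edges, and then $S_A\le\binom l2+\frac12\le l^2$. There are at most $n^{2l}$ forests with $l$ edges. Removing leaves one at a time and using Markov's inequality shows that each is present with probability at most $(n^2q_A)^l$. ∎

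We use two standard facts from van der Vaart and Wellner (1996).

*Chaining* (their Theorem 2.2.4). Suppose that a semimetric space has diameter $O(1)$ and covering numbers $O(\epsilon^{-V})$ for $0<\epsilon\le1$. If a separable process on it satisfies $\|Y(a)-Y(a')\|_p\le s\operatorname{dist}(a,a')$ with $p>V$, then $\|\sup_{a,a'}|Y(a)-Y(a')|\|_p\lesssim s$.

*Entropy* (their Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7). Suppose that a class consists of one fixed monotone function composed with members of a finite-dimensional vector space, and has envelope $\Phi$. For any finite measure $\mu$, it is covered by $C\epsilon^{-V}$ balls of radius $\epsilon\|\Phi\|_{L^2(\mu)}$, $0<\epsilon<1$. Here $C$ and $V$ depend only on the dimension of the space.

**Proof of Theorem 3.1.** It suffices to treat large integers $p$. Put $\xi=-R(f)-2Z(K*f)$. Expanding the squares and using $K_A*f-K*f=K_A*\beta_I-K*\beta_A$, we obtain

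$$\begin{aligned}ISE(A)-M_A&=(1-n^{-1})D(K_A*K_A)-2Z(K_A*\beta_A)-2n^{-1}Z(K_A*K_A*f),\\ UCV(A)-\xi-ISE(A)&=-2D(K_A)-2Z(K_A*\beta_I)+2Z(K*\beta_A).\end{aligned} \tag{3.7}$$

The last term of the first line is $O\{q_A/(nv_A)\}=O(\rho_n^2M_A)$. The last term of the second line is treated in Step 3. Let $Y(A)$ denote any of the other four terms.

*Step 1: cells with $\nu_A\ge n^{-12}$.* For $F,F'\in U$, condition A1 and (2.2) give

$$|K_{AF}(x)-K_{AF'}(x)|\lesssim\|F-F'\|\frac{\kappa(A^{-1}x)}{v_A},\qquad R(\beta_{AF}-\beta_{AF'})\lesssim\|F-F'\|^2B_A. \tag{3.8}$$

The first bound also holds with $K*K$ in place of $K$. Put $s_A=(\rho_n^2\nu_A+n^{-1})^{1/2}$. Since $1/(nv_A)\asymp M_A/y_A$ and $B_A+B_I\lesssim M_A$, (3.5) gives, for every $A\in\mathcal G$,

$$\|Y(A)\|_p\lesssim s_AM_A,\qquad \|Y(AF)-Y(AF')\|_p\lesssim\|F-F'\|\,s_AM_A. \tag{3.9}$$

Let $Y_A^*=\sup_{F\in U}|Y(AF)|/M_{AF}$. For $p>d^2$, chaining gives $\|Y_A^*\|_p\lesssim s_A$. By Lemma 3.2 there are $O(n^{12\alpha})$ matrices $A\in\mathcal N$ with $\nu_A\ge n^{-12}$. Summing over them, for $p\ge48\alpha$,

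$$\sum E(Y_A^*)^p\lesssim\rho_n^p\sum\nu_A^{p/2}+n^{12\alpha-p/2}\lesssim\rho_n^p .$$

*Step 2: cells with $\nu_A<n^{-12}$.* For any $A'$ and any $F\in U$ we have $\sup|K_{AF}*\beta_{A'}|\lesssim\sup|K_{AF}*f|\lesssim q_A/v_A$. Bounding each part of $Y$ in absolute value therefore gives $|Y(AF)|\lesssim(n^{-2}S_A+q_A)/v_A$. Hence

$$Y_A^*\lesssim\frac{S_A}{ny_A}+n\nu_A\le\frac{S_A}{ny_A}+\frac1n .$$

This is always $O(n)$, and it is $O(1/n)$ if $y_A\ge n^2$. If $y_A<n^2$, then $q_A\le n^2\nu_A$. With $l=2\alpha+2p$, (3.6) then gives

$$\Pr(S_A>l^2)\le(n^6\nu_A)^l\le\nu_A^{l/2}\le n^{-12p}\nu_A^\alpha .$$

By Lemma 3.2, the supremum of $Y_A^*$ over all cells of this step is $O(1/n)$ outside an event of probability $O(n^{-12p})$. Its $p$-norm is therefore $O(1/n)$.

*Step 3: the term $Z(K*\beta_A)$.* For $j\ge0$ let $\mathcal G_j=\{A:B_A\le2^j/n\}$. Take a finite subset of $\mathcal G_j$. Among all columns of its members, choose $d$ with the largest absolute determinant, and say they come from $A_1,\dots,A_d$. By Cramer's rule every other column is a combination of these with coefficients in $[-1,1]$. So, throughout the subset,

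$$m(|A^Tt|)\lesssim\Phi(t):=\sum_{i=1}^dm(|A_i^Tt|),\qquad \int\Phi^2|\varphi|^2\lesssim2^j/n .$$

By (2.2), $1-k$ is a difference of two nonnegative nondecreasing functions, each $\lesssim m$. The functions $t\mapsto|A^Tt|^2$ lie in a finite-dimensional space. Apply the entropy bound with $d\mu=|\varphi|^2dt$. It shows that the corresponding functions $\beta_A$ are covered by $O(\epsilon^{-V})$ balls in $L^2$ of radius $\epsilon(2^j/n)^{1/2}$, where $V$ depends only on $d$.

By (3.1) and (3.5),

$$\|Z(K*g)\|_p\lesssim\rho_n\{R(g)/n\}^{1/2}. \tag{3.10}$$

Chaining with $p>V$, and then exhausting a countable dense subset of $\mathcal G_j$, gives

$$\Big\|\sup_{A\in\mathcal G_j}|Z(K*\beta_A)|\Big\|_p\lesssim\rho_n2^{j/2}/n .$$

We have $M_A\gtrsim1/n$ on $\mathcal G_0$, and $M_A\gtrsim2^j/n$ on $\mathcal G_j\setminus\mathcal G_{j-1}$. Dividing and summing over $j$ completes the proof. ∎

**Proof of Theorem 3.2(1).** For $F\in U$,

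$$nv_{AF}\,UCV(AF)\ge R(K)-CS_A/n .$$

Put $l=\alpha+4$, and call a cell $AU$, $A\in\mathcal N$, *crowded* if $S_A>l^2$. For $n\ge n_0$, every $A'$ with $UCV(A')\le\rho_n/(nv_{A'})$ lies in a crowded cell.

By (3.1), $q_A\le y_A\nu_A\lesssim(1+nv_A)\nu_A$. By (3.6), Lemma 3.2 and the Borel–Cantelli lemma, almost surely only finitely many cells with $v_A\le x$ are crowded, for every $x$. Now $v_{hA}UCV(hA)\to R(K)-2K(0)<0$ as $h\to\infty$, so $\inf_{\mathcal A}UCV<0$. Since $UCV(A)\ge-C/v_A$, a minimizing sequence eventually has bounded determinants. It therefore lies in finitely many compact cells, and $\hat A_{UCV}$ exists.

Let $\hat A$ take values in $\mathcal H_n$. It lies in a crowded cell. The Cauchy–Schwarz inequality and (3.1) give $q_A\lesssim v_A^{1/2}$, so

$$E\,v_{\hat A}^{-2}\lesssim1+\sum_{A\in\mathcal N,\ v_A\le1}v_A^{-2}(n^4q_A)^l\lesssim1+n^{5l}\sum_{\mathcal N}\nu_A^\alpha\lesssim n^{5l}. \tag{3.11}$$

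Write $M^*=\inf_{\mathcal A}M$. The definitions of $W$ and $\mathcal H_n$, with Lemma 3.1, give

$$(1-W-C\rho_n)M_{\hat A}\le(1+W)M^*,\qquad ISE(\hat A)\le(1+W)M_{\hat A}. \tag{3.12}$$

On $\{W\le1/4\}$, both $M_{\hat A}/M^*$ and $ISE(\hat A)/M^*$ are thus at most $1+C(W+\rho_n)$ for $n\ge n_0$.

On the complement we use the fact that, by (3.1), both ratios are always $\lesssim n(1+1/v_{\hat A})$. By Theorem 3.1, $\Pr(W>1/4)\lesssim\rho_n^p$ for every $p$. For $p$ large, (3.11) and the Cauchy–Schwarz inequality show that this event contributes $O(1/n)$ to either expectation. Since $EW\lesssim\rho_n$, both bounds follow. ∎

**Proof of Corollary 3.1.** Theorem 3.1 with large $p$ and the Borel–Cantelli lemma give $W\to0$ almost surely. Combine (3.12) with $\inf_{\mathcal A}ISE\ge(1-W)M^*$. ∎

For the lower bounds we use Le Cam's two-point method in the following form.

**Lemma 3.4.** Let $f_\pm\in\mathcal D$ satisfy $\int(f_+-f_-)^2/f_-\le1/(2n)$. Let $\Delta_\pm(A)=M_A/\inf_{\mathcal A}M-1$, computed under $f_\pm$. If $\Delta_++\Delta_-\ge\eta$ on $\mathcal A$, then every selector has regret at least $\eta/4$ at one of $f_\pm$.

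**Proof of Lemma 3.4.** The $\chi^2$ divergence between the two laws of the sample is at most $e^{1/2}-1<1$. So the minimum of their densities has integral at least $1/2$. Since $\Delta_\pm\ge0$, the two regrets add up to at least $\eta/2$. ∎

**Proof of Theorem 3.2(2).** After a linear change of coordinates we may assume $I\in\mathcal A$. We place a small oscillation on a smooth density of height at least of order $\rho_n^2$, and show that the best bandwidth jumps as the amplitude grows.

We shall choose $\gamma$ small and then $\tau,\Lambda,b,n_0$ large, in that order. Implied constants do not depend on these choices.

*Step 1: the smooth density.* Fix a spherically symmetric Schwartz density $\psi$ whose Fourier transform is nonnegative and supported in the unit ball. Write $\psi_w=w^{-d}\psi(\cdot/w)$. Let $w=n^{1/(2r+d)}$. Let $J=1$ if $d\ne2r$, and $J=\lfloor\frac12\log_2w\rfloor$ if $d=2r$. Put

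$$f_0=\Big(1-\sum_{j=0}^{J-1}\pi_j\Big)\psi_w+\sum_{j=0}^{J-1}\pi_j\psi_{2^jb},\qquad \pi_j=\frac{(2^jb)^{r+d/2}}{(nJ)^{1/2}} .$$

When $d=2r$, the sum is a version of the logarithmic profile of Moser (1971). For large $n$ we have $\sum\pi_j\le1/2$, and the Fourier transform $\varphi_0$ of $f_0$ is nonnegative and supported in $|t|\le1/b$.

In $\int|t|^{2r}\varphi_0^2$, the pair $(i,j)$ from the sum contributes $\lesssim(nJ)^{-1}2^{-|i-j|(r+d/2)}$, and $\psi_w$ alone contributes $\lesssim1/n$. So the integral is $\lesssim1/n$. Also $\varphi_0\ge1/4$ on $|t|\le c/w$. Let $a(A)$ be $nM_A$ computed under $f_0$. Then (2.3) and Lemma 3.1 give

$$v_A^{-1}+\min(\|A\|,w)^{2r}\lesssim a(A)\lesssim v_A^{-1}+\|A\|^{2r}. \tag{3.13}$$

The height $H=f_0(0)=\sup f_0$ satisfies $H\gtrsim w^{-d}+(nJ)^{-1/2}\sum_j(2^jb)^{r-d/2}$. In each of the three cases for $d$, this gives

$$H\gtrsim b^{r-d/2}n^{-1/2},\qquad H\ge c(b)\rho_n^2, \tag{3.14}$$

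with $c(b)>0$. Since $\cos1>1/2$, we have $f_0\ge H/2$ and $\psi(\cdot/b)\ge\psi(0)/2$ on $|x|\le b$.

*Step 2: the oscillation.* Let $g$ be $f_0(x)\psi(x/b)\cos(\tau x_1)$, normalized so that $R(g)=1$. Its Fourier transform is supported within $2/b$ of $\pm\tau e_1$, where $e_1$ is the first coordinate vector. For $\tau>3$ and $b\geq 1$ this support is disjoint from that of $\varphi_0$, and $\int g=0$. The squared normalizing constant is $\frac12R\{f_0\psi(\cdot/b)\}\gtrsim H^2b^d$. By (3.14),

$$|g|\lesssim b^{-r}n^{1/2}f_0,\qquad \int g^2/f_0\lesssim1/H. \tag{3.15}$$

So for $b$ large, $f_\lambda=f_0+(\lambda/n)^{1/2}g$ is a density with $f_\lambda\ge f_0/2$ whenever $0\le\lambda\le\Lambda+1$. Because the Fourier supports are disjoint, under $f_\lambda$ we have exactly

$$nM_A=a(A)+\lambda\{1-\Gamma(A)\},\qquad \Gamma(A)=1-R(g-K_A*g)+n^{-1}R(K_A*g). \tag{3.16}$$

With $G=2k-k^2$,

$$\big|\Gamma(A)-G(\tau|A^Te_1|)\big|\lesssim\|A\|/b+1/n. \tag{3.17}$$

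Let $C_1,C_2$ be constants with $a(I)\le C_1$ and $|\Gamma|\le C_2$. For $\lambda\le\Lambda$, any matrix that does as well as $I$ in (3.16) lies in the set $\{a\le2C_1+2C_2\Lambda\}$. By (3.13), for large $n$ this set lies in a compact subset of $\mathcal G$ that depends only on $\Lambda$. So minimizers over $\mathcal A$ exist. We take $b$ and $n$ so large that the left side of (3.17) is at most $\gamma/2$ at every $sA$ with $A$ in this set and $0<s\le1$.

*Step 3: the jump.* Choose $u_0>0$ with $G\ge3/4$ on $[0,u_0]$. For $0<\gamma\le1/10$ let $u_\gamma=\max\{u:|G(u)|\ge\gamma/2\}$. Since $k(u)=o(u^{-d})$, we have $\gamma u_\gamma^d\to0$ as $\gamma\to0$.

By (3.13), $|A^Te_1|$ is bounded below on $\{a\le2C_1+2C_2\}$. We choose $\tau\ge u_0$ so large that $\tau|A^Te_1|>u_\gamma$ there. Then

$$a(A)\le2C_1+2C_2\quad\text{implies}\quad|\Gamma(A)|<\gamma. \tag{3.18}$$

We claim that for $1\le\lambda\le\Lambda$ no minimizer $A$ has $\gamma\le\Gamma(A)\le2\gamma$. Suppose one does. Then $u=\tau|A^Te_1|$ lies in $(u_0,u_\gamma]$. The matrix $A'=(u_0/u)A$ belongs to $\mathcal A$ and has $\Gamma(A')\ge0.7$. Comparing $A$ with $A'$ and using (3.13),

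$$\lambda/2\le a(A')\lesssim u_\gamma^d\,a(A).$$

Comparing $A$ with $I$, for which $|\Gamma(I)|<\gamma$, gives

$$a(A)\le C_1+3\gamma\lambda\le C_1+C\gamma u_\gamma^d\,a(A).$$

For $\gamma$ small this forces $a(A)\le2C_1$, which contradicts (3.18). The claim follows.

At $\lambda=1$ every minimizer has $\Gamma<\gamma$, by (3.18). Take $\Lambda$ to be a large multiple of $\tau^d$. Comparison with $(u_0/\tau)I$ then shows that every minimizer at $\lambda=\Lambda$ has $\Gamma>2\gamma$.

The values $\lambda\in[1,\Lambda]$ having a minimizer with $\Gamma\le\gamma$ form a nonempty closed set. So do those having a minimizer with $\Gamma\ge2\gamma$. These two sets cover the interval, so they meet. Thus some $\lambda_*\in[1,\Lambda]$ has minimizers $A_-$ and $A_+$ with $\Gamma(A_+)-\Gamma(A_-)\ge\gamma$.

*Step 4: two hypotheses.* Let $0<\delta\le1/2$, and let $M^\pm$ be the mean integrated squared error under $f_\pm=f_{\lambda_*\pm\delta}$. Since (3.16) is affine in $\lambda$, every $A\in\mathcal A$ satisfies

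$$n(M^+_A-M^+_{A_+})+n(M^-_A-M^-_{A_-})\ge\gamma\delta. \tag{3.19}$$

Also $n\inf_{\mathcal A}M^\pm\lesssim\Lambda$, so $\Delta_++\Delta_-\gtrsim\gamma\delta/\Lambda$. By (3.15), $\int(f_+-f_-)^2/f_-\lesssim\delta^2/(nH)$. By (3.14), Lemma 3.4 applies when $\delta$ is a small enough constant multiple of $\rho_n$. All the choices depend only on $K$ and $d$. ∎

**Proof of Theorem 3.3.** The first assertion is a case of Theorem 3.2(1). For the second, write $M(h)=M_{hI}$, $h_0=h_{MISE}$ and $M_0=M(h_0)$.

By dominated convergence, $B_{hI}\sim c_fh^{2r}$ as $h\to0$, with $c_f>0$. By (2.3), $B_{hI}$ is bounded away from zero when $h$ is. So (2.1) shows that $M_0\asymp1/(nh_0^d)$ for large $n$, and that $M(h_n)/M_0\to1$ implies $h_n/h_0\to1$. By Theorem 3.2(1), $\hat h_{UCV}/h_0\to1$ in probability.

Let $N(h)=UCV(hI)-M(h)$. Then

$$UCV(\tilde hI)-\inf_{\mathcal A} UCV\le M(\tilde h)-M_0+|N(\tilde h)-N(\hat h_{UCV})| .$$

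By (2.1) and (3.8), $M(h)-M_0\lesssim|h/h_0-1|M_0$ for $|h/h_0-1|\le1/2$. Hence $M(\tilde h)-M_0=o_P(\rho_nM_0)$.

For $\epsilon\le1/2$, (3.7)–(3.10) and chaining show that the oscillation of $N$ on $|h/h_0-1|\le\epsilon$ has expectation $\lesssim(\epsilon\rho_n+\rho_n^2)M_0$. This bound is unaffected by the change of coordinates used for (3.1). Since $\epsilon$ is arbitrary, the last term is also $o_P(\rho_nM_0)$. Therefore $\Pr(\tilde hI\in\mathcal H_n)\to1$. ∎

## 4. Normal Mixtures

In this section $d=1$ and $K=\phi$, and $\phi_\sigma$ is the $N(0,\sigma^2)$ density. We show analytically that the worst cases occur among simple mixtures.

### 4-1. Two Components

**Proposition 4.1.** Suppose that $\tilde h\ge c_n\hat s$, where $c_n>0$ is nonrandom and $\hat s$ is the sample standard deviation. Then the supremum of its regret over the densities $0.9\phi+0.1\phi_\sigma$, $0<\sigma\le1$, is at least $cn^{4/5}-1$.

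**Proof of Proposition 4.1.** The choice $h=\sigma n^{-1/5}$ shows that $\inf M\lesssim n^{-4/5}/\sigma$. Fix $n$ and let $\sigma\to0$. With probability at least $1/2$, $\tilde h$ exceeds a positive number not depending on $\sigma$. For all such $h$, $R(K_h*f)$ stays bounded while $R(f)\asymp1/\sigma$. So $M(h)\gtrsim1/\sigma$ for small $\sigma$. ∎

Every pilot estimate $R(\hat f_a^{(m)})$ lies between zero and a constant times $a^{-2m-1}$. So the hypothesis holds for both selectors of Song, Seog and Cho (1991), when they use pilot estimates of this form and $\hat s$ as the scale estimate. The check of Theorem 3.3 lowers their largest regret from at least order $n^{4/5}$ to order $n^{-1/10}$.

### 4-2. Three Components

**Theorem 4.1.** For the univariate normal kernel, the minimax regret over all mixtures of three normal densities has exact order $n^{-1/10}$.

**Proof of Theorem 4.1.** The upper bound is Theorem 3.2(1). For the lower bound, let $g=\{\phi_\sigma+\phi_\sigma(\cdot-1)\}/2$ and $b(h)=R(g-\phi_h*g)$. Then $b'>0$, and

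$$h^2b'(h)=\frac1{4\pi}\int\chi(u)\,e^{-\sigma^2u^2/h^2}\{1+\cos(u/h)\}\,du,\qquad \chi(u)=2u^2e^{-u^2/2}(1-e^{-u^2/2}).$$

As $\sigma\to0$ this tends to $\{\Psi(0)+\Psi(1/h)\}/2$, where $\Psi$ is the inverse Fourier transform of $\chi$. We have $\Psi(0)>0$, $\int\Psi=0$ and $\Psi(\infty)=0$, so the limit is not nondecreasing in $h$. We can therefore fix $\sigma$ and $h_1$ with $(h^2b')'(h_1)<0$.

For $\theta>0$ and $\lambda\ge0$ put

$$F_\lambda(h)=R(\phi)/h+\theta h^4+\lambda b(h).$$

If $\theta$ is small and $F_\lambda'(h_1)=0$, then $\lambda\ge R(\phi)/\{2h_1^2b'(h_1)\}$, and so

$$h_1^2F_\lambda''(h_1)=20\theta h_1^4+\lambda(h^2b')'(h_1)<0.$$

Fix such a $\theta$. Then $h_1$ never minimizes $F_\lambda$. The minimizer exceeds $h_1$ at $\lambda=0$, and all minimizers are below $h_1$ for large $\lambda$. By the connectedness argument used above, some $\lambda_*>0$ has a minimizer on each side of $h_1$. Their values of $b$ differ.

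Now take

$$f_\lambda=(1-\varepsilon)\phi_w+\varepsilon g,\qquad \varepsilon=(\lambda/n)^{1/2},\qquad nR(\phi_w'')/4=\theta,$$

so that $w\asymp n^{1/5}$. Let $\lambda$ be bounded and $h$ lie in a compact subset of $(0,\infty)$. In $nB_{h}$, the broad component contributes $\theta h^4+O(n^{-2/5})$, the component $g$ contributes $\lambda b(h)$, and the cross term is $O(n\varepsilon w^{-5})=O(n^{-1/2})$. Also $R(K_h*f_\lambda)=O(n^{-1/5})$. Hence, uniformly,

$$nM(h)=F_\lambda(h)+O(n^{-1/5}).$$

For all $h$ we have $nM(h)\gtrsim1/h$ and $\{nM(h)\}^{1/2}\ge c\min(h,w)^2-C$. So for large $n$ the relative excess is at least one outside a fixed compact interval.

Let $f_\pm=f_{\lambda_*\pm\delta}$ with $\delta=c'n^{-1/10}$. As in (3.19),

$$\Delta_++\Delta_-\ge c\delta-O(n^{-1/5})\gtrsim\delta$$

for large $n$. Finally, $\int g^2/\phi_w=O(w)$ gives $\int(f_+-f_-)^2/f_-\lesssim\delta^2w/n$, which is at most $1/(2n)$ when $c'$ is small. Lemma 3.4 completes the proof. ∎
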